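# When Does a Stationary Observer Exist? A Martingale Criterion with Application to Position-Aided Inertial Navigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer is *stationary* if, under exact tracking, its whole state is a fixed function of the plant state. Complementary filters are stationary, whereas Kalman filters in general are not. For a smooth system and a compact, shift-invariant set of trajectories, we prove that a smooth, locally exponentially convergent stationary observer of some finite order exists if and only if certain unobservable martingales decay uniformly. Their decay exponent is the supremum of the achievable rates. We then study position-aided inertial navigation on uniformly observable sets of motions with bounded jerk. With a magnetometer, both IMU biases can be estimated locally without auxiliary states. Without one, an unknown gyro bias can defeat every smooth stationary observer, whatever its order and tuning, even arbitrarily close to a steady turn. For smoother motions and a known accelerometer bias, confining the nonzero apparent acceleration to a body-fixed cone guarantees a stationary observer if and only if the half-angle is at most $45^\circ$.

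## I. Introduction

An aided inertial navigation system integrates the readings of an inertial measurement unit (IMU) and corrects the resulting drift with external measurements. A Kalman filter computes the correction from a covariance matrix, which records the past motion. Many nonlinear observers keep no such record [2], [3]. Berkane and Tayebi [1] showed that position, velocity, attitude and gyro bias can be estimated semi-globally with no auxiliary state at all. They assume an unbiased accelerometer and a measured magnetic field that is uniformly non-collinear with the apparent acceleration.

Less is known when observability builds up only over time. Constant-gain attitude filters exist for unbiased gyros [4], [5], and the almost globally convergent navigation observer of [6] uses an unbiased IMU and filters of the position history. Designs that cover biases under such excitation typically return to a Riccati equation [7]–[9]. To our knowledge, it has not been determined whether a record of the past is really needed.

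General observer theory does not settle this question. The Luenberger observers of [11] use, in general, a transformation that depends on the past input. The metric conditions of [12] concern observers of the same dimension as the plant. For discrete-time linear systems, exact conditions are known under arbitrary parameter variation [13] and for gains that depend on past modes [14]. Memory is also known not to help state feedback under arbitrary switching [15].

In this work we give a necessary and sufficient condition for local exponential estimation without a record of the past (Theorem 1). It covers every smooth system on a Lie group, every compact shift-invariant set of trajectories, and smooth observers of all finite orders. Theorems 2–4 then show what the magnetometer contributes in [1], and when it can be removed.

The proof of Theorem 1 draws on three known ideas: the duality between stabilization and weak observability inequalities [16], [17], the duality between adapted strategies and martingale measures in model-free finance [18], and the approximation by bilinear systems due to Fliess and to Sussmann [19].

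Sections II and III give the notation and the problem. Section IV states the main results, Section V constructs the trajectories behind the negative ones, and Section VI concludes.

## II. Background

We write $|\cdot|$ for the Euclidean and induced norms, $e_i$ for the canonical basis vectors and $\mathbf E$ for expectation. For $x,y\in\mathbb R^3$, let $[x]_\times y=x\times y$. For a unit vector $x$, let $\Pi_x=I-xx^\top$.

Consider a smooth system
$$\dot x=f(x,u),\qquad y=h(x,u),\tag{1}$$
where $u,y$ are vectors and $x$ belongs to a Lie group $\mathcal X$ of dimension $n_x$, such as $\mathbb R^{n_x}$ or $\mathbb{SO}(3)\times\mathbb R^k$. A *mission set* is a nonempty set $\mathcal S$ of continuous solutions $\sigma=(x,u)$, defined on $\mathbb R$, that is invariant under time shifts and compact for locally uniform convergence.

Perturbing $x$ to $\exp(z)x$ gives the linearization
$$\dot z=A(\sigma(t))z,\qquad \tilde y=C(\sigma(t))z,\tag{2}$$
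with transition matrix $\Phi_\sigma(t,s)$. We often omit $\sigma$. A solution of (2) is *hidden* on an interval if $Cz=0$ there.

## III. Problem Formulation

The vehicle and its IMU are described by
$$\dot R=R[\omega^y-b_\omega]_\times,\qquad \dot p=v,\qquad \dot v=ge_3+R(a^y-b_a).\tag{3}$$
Here $R\in\mathbb{SO}(3)$ is the attitude, $p$ and $v$ are the position and velocity, $u=(\omega^y,a^y)$ collects the IMU readings, and $b_\omega,b_a$ are constant biases. The apparent acceleration is $a_B=a^y-b_a$ in the body frame and $a_I=Ra_B$ in the inertial frame.

The position is measured, which is equivalent to the output $C_pp$ with $\operatorname{rank}C_p=3$ used in [1]. A magnetometer, if present, also gives $R^\top m_I$ for a known constant unit vector $m_I$.

Let $z=(\theta,\tilde p,\tilde v,\beta,\alpha)$ be the errors in $(R,p,v,b_\omega,b_a)$. Then (2) reads
$$\dot\theta=-R\beta,\quad \dot{\tilde p}=\tilde v,\quad \dot{\tilde v}=\theta\times a_I-R\alpha,\quad \dot\beta=\dot\alpha=0.\tag{4}$$
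The outputs are $\tilde p$ and, with a magnetometer, $\Pi_{m_I}\theta$. A known bias is deleted from the state.

**Assumption 1 (uniform observability).** There exists $T>0$ such that, for every $\sigma\in\mathcal S$, the only solution of (2) hidden on $[0,T]$ is zero.

By compactness, this is the usual uniform lower bound on the observability Gramian, on which Riccati designs rely [7].

**Assumption 2 (bounded jerk).** The functions $a_I(\cdot)$ have a common Lipschitz constant over $\mathcal S$.

The following definition is the nonlinear form of Luenberger's original one [10].

**Definition 1.** A *stationary observer* is a system
$$\dot\xi=F(\xi,u,y),\qquad \hat x=H(\xi,u,y)$$
on a finite-dimensional Riemannian manifold, together with a map $\tau$, such that
$$d\tau(x)f(x,u)=F(\tau(x),u,h(x,u)),\qquad H(\tau(x),u,h(x,u))=x\tag{5}$$
near the values taken by $\mathcal S$. The maps $F,H,\tau$ are $C^2$ near the corresponding points. The observer *converges with rate* $\gamma>0$ if there exist $c,r_0>0$ such that
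$$\operatorname{dist}(\xi(t),\tau(x(t)))\le c\,e^{-\gamma t}\operatorname{dist}(\xi(0),\tau(x(0))),\qquad t\ge0,$$
for all $\sigma\in\mathcal S$ and all initial distances below $r_0$.

Thus convergence always means uniform local exponential convergence. The gains may depend on the estimate and the current measurements, and may be tuned with full knowledge of $\mathcal S$. No symmetry or bound on the order is imposed.

The observers of [1]–[3] are stationary wherever their saturations and projections are inactive. A covariance matrix or a filtered regressor is excluded when its value under exact tracking depends on the past. Our objective is to decide when a convergent stationary observer exists.

## IV. Observer Design and Stability Analysis

To first order, the response of a stationary observer to an error depends only on the present and future motion. Errors inherited from different pasts can therefore be averaged. This leads to the following notion.

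**Definition 2.** A *hidden martingale* on $[0,L]$ consists of a random trajectory $\sigma\in\mathcal S$, a decreasing family of sigma-fields $(\mathcal G_t)$, and integrable random vectors $z(t)$. Both $\sigma(t)$ and $z(t)$ are $\mathcal G_t$-measurable and, almost surely,
$$\mathbf E[\Phi_\sigma(t,s)z(s)\mid\mathcal G_t]=z(t)\quad(s\le t),\qquad C(\sigma(t))z(t)=0\quad(t>0).\tag{6}$$

The randomness does not model noise, and all probability laws on $\mathcal S$ are allowed. Define
$$\rho(L)=\sup\{\mathbf E|z(L)|:\mathbf E|z(0)|\le1\},\qquad \gamma^*=-\lim_{L\to\infty}\frac{\ln\rho(L)}{L},\tag{7}$$
where the supremum is over hidden martingales. Restriction to subintervals shows that $\rho$ is submultiplicative, and $\rho(L)\le e^{L\max|A|}$. Hence $\gamma^*\in(-\infty,\infty]$ exists, and $\gamma^*>0$ exactly when $\rho(L)<1$ for some $L$. Deterministic hidden martingales are the hidden solutions, so this condition strengthens detectability.

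We propose the observer
$$\begin{aligned}
\dot{\hat x}&=f(\hat x,u)+w\hat x,\qquad w=-\big(A(\hat x,u)+(1+\gamma')I\big)H_0\eta,\\
\dot\eta&=\big(F_0(\hat x,u)-\gamma'I\big)\eta+G_0\begin{bmatrix}h(\hat x,u)-y\\ w\end{bmatrix}.
\end{aligned}\tag{8}$$
Here $w\hat x$ is the right translate of the Lie algebra element $w$, $F_0$ is a smooth matrix function, and $G_0,H_0,\gamma'$ are constant. This observer is stationary, with $\tau(x)=(x,0)$.

**Theorem 1.** *Let $\mathcal S$ be a mission set of (1).*

*(i) If a stationary observer converges on $\mathcal S$ with rate $\gamma$, then $\gamma\le\gamma^*$.*

*(ii) If $0<\gamma<\gamma^*$, an observer of the form (8) converges on $\mathcal S$ with rate $\gamma$.*

*In particular, a convergent stationary observer exists if and only if $\rho(L)<1$ for some $L$.*

*Proof.* See Appendix A.

For motions that can be reconstructed from their future, the condition holds whenever Assumption 1 does.

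**Corollary 1.** *If Assumption 1 holds and every $\sigma\in\mathcal S$ is real analytic, then stationary observers achieve every rate.*

*Proof.* Take $L=T+1$. Restriction to $[T,L]$ is continuous and injective on the compact set $\mathcal S$, so $\sigma$ is $\mathcal G_T$-measurable. Then $C(s)\Phi(s,T)z(T)=\mathbf E[C(s)z(s)\mid\mathcal G_T]=0$ for $0<s\le T$. Hence $z(T)=0$ and $\rho(L)=0$. ∎

We now turn to (3). The first result extends the local conclusion of [1] to an unknown accelerometer bias, and replaces non-collinearity by uniform observability.

**Theorem 2.** *Let a mission set of (3) satisfy Assumptions 1 and 2. If a magnetometer is available, or if the gyro bias is known, then a convergent stationary observer exists on $\mathcal X$ itself, without auxiliary states.*

*Proof.* See Appendix B.

In the remaining case, no number of auxiliary states gives such a theorem for stationary observers. A *steady turn* is a motion at constant nonzero speed on a horizontal circle, with the body rotating about the vertical at the turn rate.

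**Theorem 3.** *Suppose that there is no magnetometer and that the gyro bias is unknown. The accelerometer bias may be known or unknown. In every uniform neighborhood of a steady turn and its time shifts, there is a mission set satisfying Assumptions 1 and 2 on which no stationary observer converges.*

*Proof.* See Section V.

The jerk in this example is bounded but has small jumps. For smoother motions there is a sharp geometric threshold.

**Theorem 4.** *Suppose that there is no magnetometer, the gyro bias is unknown and the accelerometer bias is known. Consider mission sets that satisfy Assumption 1, on which $u$ has three uniformly bounded derivatives, and on which $a_B$ is nonzero and stays in a fixed circular cone of half-angle $\vartheta$.*

*(i) If $\vartheta\le45^\circ$, every such set admits a convergent stationary observer.*

*(ii) If $\vartheta>45^\circ$, some such set admits none. It can be chosen with every derivative bounded and with $|\dot v|$ arbitrarily small.*

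*Proof.* See Appendix C for (i) and Section V for (ii).

Part (i) applies to vehicles whose apparent acceleration stays near a thrust or lift axis. Its proof checks the martingale condition and obtains the observer from Theorem 1.

## V. Example Trajectories

Both negative results use two maneuvers that hide the same gyro-bias error but make the attitude error drift in opposite directions. A *loop* is a smooth solution of (3) on $[0,L]$, with zero true biases, such that $\sigma(L)=\sigma(0)$.

**Lemma 1.** *Let $\sigma_\pm$ be loops with the same length and initial point. Suppose that the hidden solutions along $\sigma_\pm$ are exactly the multiples of $z_\pm=(\theta_\pm,0,0,b,0)$, where $b\ne0$ and*
$$\theta_\pm(0)=\theta_0\ne0,\qquad \theta_\pm(L)=(1+\delta_\pm)\theta_0,\qquad \delta_-<0<\delta_+.$$
*Then all two-sided concatenations of these loops, with their shifts, form a mission set that satisfies Assumptions 1 and 2 and has $\gamma^*\le0$.*

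*Proof.* The set is a continuous image of $\{+,-\}^{\mathbb Z}\times[0,L]$, so it is compact. Assumption 2 is clear. A window of length $3L$ contains two consecutive loops. At their junction, a hidden solution is a multiple of both $z_\pm(L)$ and $z_+(0)=z_-(0)$, so it is zero. This gives Assumption 1.

Choose independent signs $s_k$ with $\mathbf E\,\delta_{s_k}=0$, and follow $\sigma_{s_k}$ on $[kL,(k+1)L)$. On that interval, set $z(t)=z_{s_k}(t-kL)$ and let $\mathcal G_t$ be generated by $(s_j)_{j\ge k}$. Relation (6) holds inside each interval. It holds at each junction because $\mathbf E\,z_{s_k}(L)=z_\pm(0)$. Since $z(kL)=z(0)$, we have $\rho(kL)\ge1$ for all $k$. ∎

This martingale stays hidden if $v$ and $a_I$ are also measured. Faster translational estimation therefore cannot remove the obstruction.

### A. Near a steady turn: proof of Theorem 3

After constant changes of frame, the turn is $R_0=\exp(\Omega t[e_3]_\times)$, $v=VR_0e_1$, with period $L=2\pi/|\Omega|$. Its apparent acceleration is $a_0=V\Omega R_0e_2-ge_3$. The function $\bar\theta=a_0/(V\Omega^2)$ satisfies $\dot{\bar\theta}=-R_0e_1$. We take $b=e_1$ and $\theta_0=\bar\theta(0)$.

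Let $\varphi$ and $\chi$ be nonzero, nonnegative smooth bumps supported in $(0,L/2)$ and $(L/2,L)$, respectively. For small $\delta>0$ and $q\in\mathbb R^3$, set
$$R=\exp(\chi[R_0e_1\times q]_\times)\,R_0\exp(\delta\varphi[e_1]_\times),\qquad \theta(t)=\theta_0-\int_0^tRe_1\,ds.$$
The function $\theta$ does not depend on $\delta\varphi$. At $q=0$ we have $\theta(L)=\theta_0$, and $\partial_q\theta(L)=-\int\chi\Pi_{R_0e_1}dt$ is invertible. So there is $q=O(\delta)$ with $\theta(L)=(1\pm\delta)\theta_0$.

Choose a smooth scalar function $\varrho_0$ that equals $V\Omega^2$ near $0$, equals $V\Omega^2/(1\pm\delta)$ near $L$, and is $O(\delta)$-close to $V\Omega^2$ in $C^1$. Define
$$a_I=\varrho\,\theta,\qquad \varrho=\varrho_0+\chi(t)(c_1+tc_2)^\top\theta.$$
Position and velocity return to their initial values if
$$\int_0^L(a_I-a_0)\,dt=\int_0^Lt(a_I-a_0)\,dt=0.$$
These are six linear equations for $c_1,c_2\in\mathbb R^3$. Their matrix is the $\chi$-weighted Gram matrix of the components of $(\theta,t\theta)$. It is invertible for small $\delta$, because $1,\sin\Omega t,\cos\Omega t$ and their products with $t$ are linearly independent. Thus $c_1,c_2=O(\delta)$, and we obtain two loops within $O(\delta)$ of the turn. Each hides $(\theta,0,0,e_1,0)$.

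It remains to exclude other hidden solutions. By (4), any hidden solution satisfies $\alpha^\top a_B=0$. On $[0,L/2]$, the vector $a_B$ is parallel to $\exp(-\delta\varphi[e_1]_\times)(V\Omega e_2-ge_3)$, so its values span $e_1^\perp$. Also, $e_1^\top a_B=-\varrho\,\theta^\top\dot\theta$ is not identically zero, since $|\theta|$ changes. Hence $\alpha=0$.

On the unperturbed turn, a hidden solution with $\alpha=0$ has attitude error $\lambda(t)a_0$, where
$$\dot\lambda\,a_B+\lambda\Omega\,e_3\times a_B=-\beta.$$
The vectors $a_B$ and $e_3\times a_B$ are constant and independent, so $\lambda$ is constant. These solutions therefore form a line. The rank of a Gramian cannot drop under a small perturbation, so they also form a line on each loop. Lemma 1 and Theorem 1(i) complete the proof. ∎

### B. Near hover: proof of Theorem 4(ii)

Fix $\varphi^*\in(\pi/2,\min\{2\vartheta,\pi\})$. For large $\ell$, choose nonzero smooth bumps $\varphi_\pm$, supported in $(0,\ell)$ and with values in $[0,\varphi^*]$, such that
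$$J_\pm:=2+8\int_0^\ell\cos\varphi_\pm\,dt$$
satisfy $J_-<0<J_+$. It suffices to take $\varphi_+$ small and $\varphi_-=\varphi^*$ on most of the interval.

Let $L=8\ell+2$ and $\varphi(t)=\sum_{i=0}^7\varphi_\pm(t-1-i\ell)$. Take the Prouhet signs $(\varepsilon_i)=(+,-,-,+,-,+,+,-)$, for which $\sum_i\varepsilon_ii^k=0$ when $k=0,1,2$. Choose a smooth heading $\psi$ that vanishes on $[0,1]\cup[L-1,L]$ and satisfies $\cos\psi=\varepsilon_i$ on the support of the $i$th bump. For large $\lambda_0$, set
$$R=\exp(\psi[e_3]_\times)\exp(\varphi[e_2]_\times),\qquad b=e_3,\qquad \theta(t)=-\lambda_0e_3-\int_0^tRb\,ds.$$

The horizontal part of $Rb$ is $e_1\sum_i\varepsilon_i\sin\varphi_\pm(t-1-i\ell)$, whose moments of orders $0,1,2$ vanish. Hence the horizontal part of $\theta$ vanishes on both end intervals and has zero moments of orders $0,1$. Moreover, $\theta(L)=(1+J_\pm/\lambda_0)\theta(0)$.

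Put $a_I=(g/\lambda_0)\theta+c(t)e_3$, with $c$ smooth and supported in the end intervals. Choose $c=O(1/\lambda_0)$ so that $a_I=-ge_3$ near $0$ and $L$, and so that the vertical part of $a_I+ge_3$ has zero moments of orders $0,1$. Then $a_I$ is parallel to $\theta$, and a vehicle starting at rest completes a loop with $|\dot v|=O(1/\lambda_0)$.

The vehicle hovers near the junctions, so all concatenations are smooth. The direction of $a_B$ is within $O(1/\lambda_0)$ of a great-circle arc of length $\varphi^*<2\vartheta$. This gives the cone condition.

Finally, the initial hover forces any hidden solution to have $\beta$ parallel to $e_3$. After subtracting a multiple of the solution above, $\beta=0$ and the attitude error is a constant vector parallel to every $a_I(t)$. It vanishes because the direction of $a_I$ varies. Lemma 1 and Theorem 1(i) apply. ∎

## VI. Conclusion

We have characterized when a smooth stationary observer converges locally and exponentially on a mission set, and how fast it can do so. For uniformly observable position-aided navigation with bounded jerk, a magnetometer or a known gyro bias makes auxiliary states unnecessary. Without either, stationary observers of every order can fail. For smooth motions with a known accelerometer bias, the exact cone threshold is $45^\circ$.

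Our positive results are local, and Theorem 1 gives no bound on the order of (8). Low-order designs and large regions of attraction in the setting of Theorem 4(i) are left open.

## Appendix A: Proof of Theorem 1

Given a hidden martingale, call a random row vector $P(r)$ a *test process* if it is $\mathcal G_r$-measurable, and is bounded and Lipschitz in $r$ with deterministic constants.

**Lemma 2.** *Every test process on $[s,t]$ satisfies*
$$\mathbf E[P(t)z(t)]-\mathbf E[P(s)z(s)]=\int_s^t\mathbf E[(\dot P+PA)(r)z(r)]\,dr.\tag{9}$$

*Proof.* Along each path, $P(t)\Phi(t,s)-P(s)=\int_s^t(\dot P+PA)\Phi(r,s)\,dr$. Represent $\dot P(r)$ by the entrywise upper limit of forward difference quotients, which is $\mathcal G_r$-measurable. Multiply by $z(s)$, take expectations, and use Fubini's theorem and (6). ∎

**Proof of (i).** Let $\Psi(t,s)$ be the linearized flow of the observer along $\tau(x(\cdot))$, with $u$ and $y$ held fixed. It depends only on $\sigma|_{[s,t]}$. Differentiating the convergence estimate with respect to $\xi(0)$ gives $|\Psi(L,0)|\le ce^{-\gamma L}$.

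Given a hidden martingale, let $\hat z=z(L)/|z(L)|$, with $\hat z=0$ when $z(L)=0$. Define the test process
$$P(r)=\hat z^\top H_\xi(L)\Psi(L,r)\,d\tau(x(r)).$$
Linearizing (5) gives
$$\dot P+PA=\hat z^\top H_\xi(L)\Psi(L,r)F_y(r)C(r),\qquad P(L)=\hat z^\top(I-H_yC)(L).$$
Since $Cz=0$, Lemma 2 yields
$$\mathbf E|z(L)|=\mathbf E[P(0)z(0)]\le c'e^{-\gamma L}\mathbf E|z(0)|.$$
Hence $\gamma\le\gamma^*$.

**Proof of (ii).** Choose $\gamma<\gamma'<\gamma^*$. In Steps 1–3, replace $A$ by $A+\gamma'I$. This multiplies $\rho(L)$ by $e^{\gamma'L}$, so we still have $\rho(L)\to0$. Let $\epsilon>0$ be small, as specified in Step 3, and fix $L$ with $\rho(L)<\epsilon$.

*Step 1: approximate reconstruction.* Consider the continuous row functions $k(r,\sigma)$ on $[0,L]\times\mathcal S$ that depend on $\sigma$ only through $\sigma|_{[r,L]}$. The maps
$$\sigma\mapsto\int_0^Lk(r,\sigma)C(r)\Phi(r,0)\,dr$$
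form a subspace $\mathcal V$ of the continuous row functions on $\mathcal S$. We claim that each row $e_i^\top\Phi(L,0)$ is at uniform distance at most $\rho(L)$ from $\mathcal V$.

By the Hahn–Banach and Riesz theorems, this distance equals $\mathbf E[e_i^\top\Phi(L,0)z_0]$ for some probability on $\mathcal S$ and some measurable $z_0$ such that $|z_0|\le1$ and $\mathbf E[Vz_0]=0$ for all $V\in\mathcal V$. Let $\mathcal G_t$ be generated by $\sigma|_{[t,L]}$, and set
$$z(t)=\mathbf E[\Phi(t,0)z_0\mid\mathcal G_t].$$
The first relation in (6) follows from the tower property.

For $t>0$, take $k=\chi(r)\phi$, where $\phi$ is any continuous row function of $\sigma|_{[t,L]}$ and $\chi$ is supported in $[0,t]$. Letting $\chi$ approach the Dirac mass at $t$ gives $\mathbf E[\phi\,C(t)z(t)]=0$. Thus $C(t)z(t)=0$, so $z$ is a hidden martingale and the claim follows.

Stack the approximating rows into a matrix $k$, and define
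$$M(r,\sigma)=\Phi(L,r)-\int_r^Lk(s,\sigma)C(s)\Phi(s,r)\,ds.$$
Then $|M(0,\sigma)|\le\sqrt{n_x}\,\epsilon$, and $M(r,\sigma)$ depends only on $\sigma|_{[r,L]}$. Along any solution of $\dot z=Az+w$, we have $\frac{d}{dr}(Mz)=kCz+Mw$, with $M(L)=I$.

Write $\sigma_t=\sigma(t+\cdot)$ and $q=(Cz,w)$. Put $\kappa(\ell,\sigma)=[k\ \ M](L-\ell,\sigma_{-L})$ for $\ell\le L$, and $\kappa=0$ for $\ell>L$. This kernel depends only on $\ell$ and $\sigma|_{[-\ell,0]}$. For $t\ge L$,
$$z(t)=M(0,\sigma_{t-L})z(t-L)+\int_0^t\kappa(\ell,\sigma_t)q(t-\ell)\,d\ell.\tag{10}$$

*Step 2: finite-dimensional realization.* Let $\mathcal A$ consist of the scalar functions
$$(\ell,\sigma)\mapsto H_0\Theta_\sigma(0,-\ell)G_0.$$
Here $G_0,H_0$ are constant, and $\Theta_\sigma$ is the transition matrix of $\dot\eta=F_0(\sigma(t))\eta$. The matrix $F_0$ is smooth, has any size, and satisfies $F_0+F_0^\top\le-2I$ on the values of $\mathcal S$.

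These functions extend continuously by zero to the compact space $[0,\infty]\times\mathcal S$. Direct sums and tensor products show that $\mathcal A$ is an algebra. It contains $e^{-\ell}$. For smooth $\phi$ with $|\phi|\le1$ and integers $j\ge0$, the choice $F_0=\begin{bmatrix}-2-j&\phi\\0&-2\end{bmatrix}$ shows that it also contains
$$e^{-2\ell}\int_{-\ell}^0e^{js}\phi(\sigma(s))\,ds.$$
These functions determine $\ell$ and, when $0<\ell<\infty$, they determine $\sigma|_{[-\ell,0]}$.

Let $\chi$ be a continuous cutoff supported in $(0,L)$. By the Stone–Weierstrass theorem, each entry of $e^\ell\chi(\ell)\kappa(\ell,\sigma)$ is a uniform limit of elements of $\mathcal A$. Take $\chi$ close to $1$ in $L^1(0,L)$, multiply the approximations by $e^{-\ell}$, and assemble the entries by direct sums. This gives matrices $F_0,G_0,H_0$ with
$$\int_0^\infty\sup_{\sigma\in\mathcal S}|H_0\Theta_\sigma(0,-\ell)G_0-\kappa(\ell,\sigma)|\,d\ell\le\epsilon.\tag{11}$$

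*Step 3: closing the loop.* Consider
$$\dot z=Az+w,\qquad \dot\eta=F_0\eta+G_0q,\qquad w=-(A+I)H_0\eta.\tag{12}$$
With $d=z-H_0\eta$, we have $\dot z=-z+(A+I)d$ and $w=-(A+I)(z-d)$. Writing $\|\cdot\|$ for the supremum over $[0,t]$, we obtain
$$\|z\|+\|q\|\le c_1(|z(0)|+\|d\|),$$
where $c_1$ depends only on the bounds on $A$ and $C$. From (10) and (11),
$$\|d\|\le c_2|(z,\eta)(0)|+\sqrt{n_x}\,\epsilon\,(\|z\|+\|q\|).$$
The constant $c_2$ accounts for the interval $[0,L]$ and the free response of $\eta$. It is independent of $t$ and $\sigma$. Choose $\epsilon$ so that $\sqrt{n_x}\,\epsilon c_1\le1/2$. Then $z$, $q$, and hence $\eta$, are bounded by a fixed multiple of $|(z,\eta)(0)|$.

*Step 4: the nonlinear observer.* Return to the original $A$. The linearized errors of (8), multiplied by $e^{\gamma't}$, satisfy (12). They therefore decay uniformly with rate $\gamma'$. By compactness the nonlinear remainder is uniformly quadratic, so (8) converges locally with rate $\gamma$. ∎

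## Appendix B: Proof of Theorem 2

We construct a gain $K$, polynomial in $R$ and $a_I$, such that $A-KC$ is uniformly exponentially stable (UES) on $\mathcal S$. The observer $\dot{\hat x}=f(\hat x,u)-\big(K(\hat x,u)(h(\hat x)-y)\big)\hat x$ then converges. The first tool is a standard high-gain reduction, in the spirit of [1].

**Lemma 3.** *Let $z=(z_1,z_2)$ have bounded system blocks $A_{ij}$ and outputs $z_1$ and $y_2=C_1z_1+C_2z_2$, with bounded $C_i$. Suppose that $A_{22}-K_1A_{12}-K_2C_2$ is UES, where $K_1,K_2$ are bounded and $K_1$ is uniformly Lipschitz in time. For large $k$, adding $-kz_1$ to $\dot z_1$ and $-kK_1z_1-K_2y_2$ to $\dot z_2$ makes the system UES.*

*Proof.* With $\bar z=z_2-K_1z_1$, we have
$$\dot{\bar z}=(A_{22}-K_1A_{12}-K_2C_2)\bar z+O(|z_1|),\qquad \dot z_1=-kz_1+O(|z_1|+|\bar z|),$$
with constants independent of $k$. Add $|z_1|^2$ to a strict quadratic Lyapunov function for the reduced system, and take $k$ large. ∎

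Thus a measured block can be removed, with $A_{12}z_2$ as a new output. Gains that are polynomial in $R$ and $a_I$ are Lipschitz by Assumption 2, and the lemma preserves this form. Removing $\tilde p$ and then $\tilde v$ leaves the state $(\theta,\beta,\alpha)$, with outputs $\theta\times a_I-R\alpha$ and, if present, $\Pi_{m_I}\theta$.

We also use the classical gradient theorem [20]: if $D$ is bounded and $\int_t^{t+T}D^\top D\,ds\ge\mu I$ for all $t$, with $\mu>0$, then $\dot\zeta=-D^\top D\zeta$ is UES. The constants depend only on $T$, $\mu$ and the bound on $D$.

If the gyro bias is known, the remaining state $\zeta=(\theta,\alpha)$ is constant and has an output $D\zeta$. Assumption 1 and compactness give the required integral bound. The gain $D^\top$ completes this case.

Suppose instead that the gyro bias is unknown and a magnetometer is available. Remove $\Pi_{m_I}\theta$, which gives the new output $-\Pi_{m_I}R\beta$. Use $R\beta$ as a coordinate and remove this output too, with $K_1=0$. Put $\lambda=m_I^\top\theta$, $j=m_I^\top R\beta$ and $\zeta=(\lambda,\alpha)$. The derivative of $j$ involves only the removed block, so the reduced system is
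$$\dot\zeta=-je_1,\qquad \frac{dj}{dt}=0,\qquad D\zeta=\lambda\,m_I\times a_I-R\alpha.$$
A constant $\zeta$ with $D\zeta=0$ on $[0,T]$ gives a hidden solution of (4) with $\beta=0$. Hence $D$ again satisfies the integral bound.

Add $-D^\top D\zeta$ to $\dot\zeta$ and $\epsilon e_1^\top D^\top D\zeta$ to $dj/dt$. With $s=j+\epsilon\lambda$, we obtain
$$\dot\zeta=-D^\top D\zeta+(\epsilon\lambda-s)e_1,\qquad \dot s=-\epsilon s+\epsilon^2\lambda.$$
Let $V(t,\zeta)$ be a quadratic Lyapunov function for the gradient system, with derivative $-|\zeta|^2$ along that system. Then
$$\frac d{dt}\big(V+\epsilon^{-2}s^2\big)\le-(1-c\epsilon)|\zeta|^2+c|\zeta||s|-\frac2\epsilon s^2,$$
which is negative definite for small $\epsilon$. If the accelerometer bias is known, delete $\alpha$ throughout. ∎

## Appendix C: Proof of Theorem 4(i)

By Theorem 1, it suffices to prove that $\gamma^*>0$. Write $n=a_I/|a_I|$ and $\Pi=\Pi_n$. Let $\mathcal N$ be the compact set of values of $R^\top n$. The cone condition implies that any two points of $\mathcal N$ have a nonnegative inner product. The derivatives of $n$ up to order two are equicontinuous, so they depend continuously on $\sigma\in\mathcal S$.

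*Step 1: constraints on a hidden martingale.* Suppose that $Dz=0$ on $(0,L)$, where $D(r)$ is a smooth function of $\sigma(r)$. Apply (9) on $[s,t]$ to $cD$, with $c$ a bounded $\mathcal G_t$-measurable row. The integrand equals $\mathbf E[c(\dot D+DA)(r)\Phi(r,0)z(0)]$, which is continuous in $r$. Letting $s\uparrow t$ gives $(\dot D+DA)z=0$ on $(0,L)$.

Three applications, starting from $\tilde p=0$, give
$$\tilde p=\tilde v=0,\qquad \theta=\lambda n,\qquad \lambda\dot n+\Pi R\beta=0,\tag{13}$$
where $\lambda=n^\top\theta$.

Discarding a unit interval at each end changes decay estimates only by a constant factor. We may therefore restrict attention to martingales for which (13) holds, and the derivatives of $\sigma$ at $t$ are $\mathcal G_t$-measurable, on all of $[0,L]$. These properties survive restriction to subintervals and multiplication by the indicator of an event in $\mathcal G_L$.

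Set $\Lambda(t)=\mathbf E|\lambda(t)|$ and $B(t)=\mathbf E|\beta(t)|$. Since $\beta(t)=\mathbf E[\beta(0)\mid\mathcal G_t]$, the function $B$ is nonincreasing and $\mathbf E\beta$ is constant. By martingale convergence, $z(t)$ has one-sided limits in $L^1$, so the time integrals below are well defined. For a scalar test process $w$, Lemma 2 gives
$$\big[\mathbf E\,w\lambda\big]_s^t=\int_s^t\mathbf E[\dot w\lambda-w\,n^\top R\beta]\,dr.\tag{14}$$

*Step 2: a bound on the attitude error.* If $n$ were constant on $[0,T]$, then $\theta=n$, $\beta=0$ would be hidden. By compactness, $\int_0^T|\dot n|^2dt$ has a positive lower bound on $\mathcal S$.

In (14), take $s=0$ and $w(r)=\operatorname{sign}(\lambda(t))\exp(-\int_r^t|\dot n|^2)$. By (13), $\lambda|\dot n|^2=-\dot n^\top R\beta$. Hence there are positive constants $c,c',K$, independent of $L$, such that
$$\Lambda(t)\le ce^{-c't}\Lambda(0)+\tfrac K4B(0).\tag{15}$$
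Call a martingale *normalized* if $B(0)=1$ and $\Lambda(0)\le K$. It then satisfies $\Lambda(t)\le K_1:=(c+\frac14)K$.

*Step 3: a fixed bias direction.* Let $b$ be a unit vector. Take either $\chi=1$ or, when neither $b$ nor $-b$ lies in $\mathcal N$, $\chi=|\Pi Rb|^2$. In both cases $\chi$ is bounded away from zero. Define
$$\nu=-\frac{\dot n^\top Rb}{\chi},\qquad \kappa=-\nu\,n^\top Rb,\qquad d_1=\dot n+\nu\Pi Rb,\qquad d_2=\dot\nu+\kappa\nu.$$
All four functions are bounded and uniformly Lipschitz.

Suppose that $d=(d_1,d_2)$ vanishes on $[0,T]$ for some trajectory. With $l=\exp\int\kappa$, the product $\nu l$ is constant and $\frac d{dt}(ln)=-\nu lRb$. Thus $(\theta,\beta)=(ln,\nu lb)$ is a nonzero hidden solution, contradicting Assumption 1. By compactness,
$$\int_0^T|d|^2dt\ge\mu>0\quad\text{on }\mathcal S.\tag{16}$$
For $\chi=1$, this constant and all constants in this step are uniform in $b$.

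Put
$$\Delta(t)=\mathbf E|\beta(t)-\nu(t)\lambda(t)b|,\qquad \bar\Delta(s)=\Delta(s)+\Delta(s+T)+\int_s^{s+T}\Delta\,dr.$$
Let $t=s+T$. Equation (14), and Lemma 2 applied to $w\,b^\top\beta$, give
$$\begin{aligned}
\big[\mathbf E\,w\lambda\big]_s^t&=\int_s^t\mathbf E[(\dot w+\kappa w)\lambda]\,dr+O(\bar\Delta(s)),\\
\big[\mathbf E\,w\nu\lambda\big]_s^t&=\int_s^t\mathbf E[\dot w\nu\lambda]\,dr+O(\bar\Delta(s)).
\end{aligned}\tag{17}$$
The implied constants depend on $w$ only through its bound and Lipschitz constant. Apply the first identity to $w\nu$ and subtract the second. Together with (13), this gives
$$\int_s^t\mathbf E[wd_2\lambda]\,dr=O(\bar\Delta(s)),\qquad \mathbf E|\lambda d_1|\le\Delta.\tag{18}$$

For $N>0$, take
$$w(r)=\operatorname{sign}(\lambda(t))\exp\int_r^t(\kappa-N|d|^2).$$
Then $\dot w+\kappa w=N|d|^2w$. Use the first identity in (17), then (18) with the test process $wd_2$, and finally (16). We obtain
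$$\Lambda(s+T)\le e^{T\sup|\kappa|-N\mu}\Lambda(s)+c_N\bar\Delta(s).$$
Also, $|\mathbf E\beta|\le B(s+T)\le\Delta(s+T)+\sup|\nu|\,\Lambda(s+T)$. For a sufficiently large fixed $N$, every normalized martingale therefore satisfies $|\mathbf E\beta|\le\frac12+c''\bar\Delta(s)$. Integrating over $s\in[0,L-T]$ gives
$$\big(|\mathbf E\beta|-\tfrac12\big)(L-T)\le c_*\int_0^L\Delta\,dt,\tag{19}$$
with $c_*$ independent of $L$.

*Step 4: use of the cone.* Let $c_*$ be the constant for $\chi=1$. Fix $L>T+4c_*K_1$, large enough that $ce^{-c'L}\le\frac12$. We claim that there is $c_0\in(0,1)$ such that $|\mathbf E\beta|\le1-c_0$ for every normalized martingale on $[0,L]$.

Otherwise there is a sequence of normalized martingales along which $\mathbf E\beta$ tends to a unit vector $b$. Put $M(t)=\mathbf E[\,|\beta(0)|\mid\mathcal G_t]\ge0$. By the Jensen and Cauchy–Schwarz inequalities,
$$\mathbf E|\beta(t)-M(t)b|\le\mathbf E\big|\beta(0)-|\beta(0)|b\big|\le(2-2b^\top\mathbf E\beta)^{1/2}\to0.$$
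By (13), $\nu\lambda=(\Pi Rb)^\top R\beta/\chi$. Hence, uniformly in $t$,
$$\Delta(t)=\mathbf E\big[M\,(1-|\Pi Rb|^2/\chi)\big]+o(1).$$

If neither $b$ nor $-b$ lies in $\mathcal N$, take $\chi=|\Pi Rb|^2$. Then $\Delta\to0$, which contradicts (19) for that choice of $\chi$.

Otherwise take $\chi=1$, so that $\Delta=\mathbf E[M(n^\top Rb)^2]+o(1)$. By the cone condition, $n^\top Rb$ has one sign on all of $\mathcal S$. Using (14) with $w=1$, we find
$$\int_0^L\Delta\,dt\le\Big|\int_0^L\mathbf E[M\,n^\top Rb]\,dt\Big|+o(1)=|\mathbf E\lambda(L)-\mathbf E\lambda(0)|+o(1)\le2K_1+o(1).$$
This contradicts (19) and the choice of $L$. The claim follows.

*Step 5: contraction.* Every martingale under consideration satisfies
$$|\mathbf E\beta(L)|\le(1-c_0)B(0)+\frac{c_0}K\Lambda(0).$$
Indeed, this follows from the claim by scaling when $\Lambda(0)\le KB(0)$, and it is trivial otherwise.

Apply this inequality to $\mathbf 1_Qz$ for each event $Q$ in a finite $\mathcal G_L$-measurable partition. Summing, and taking the supremum over partitions, replaces the left side by $B(L)$. With (15), we obtain
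$$B(L)\le(1-c_0)B(0)+\frac{c_0}K\Lambda(0),\qquad \Lambda(L)\le\frac12\Lambda(0)+\frac K4B(0).$$
Thus $\max\{B,4\Lambda/(3K)\}$ contracts by the factor $\max\{1-c_0/4,\,5/6\}<1$ on every interval of length $L$. By (13), this quantity is equivalent to $\mathbf E|z|$. Therefore $\gamma^*>0$. ∎
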